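# Stability of a stationary point of a quadratic program is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be an $R_0$-matrix, so that the origin is the only solution of the complementarity problem with mapping $x\mapsto Mx$. We study whether this solution survives all uniformly small perturbations of the mapping. For continuous perturbations, the question is complete for the counting class $\mathbf{C_{\ne}P}$, and so lies outside the polynomial hierarchy unless the hierarchy collapses. For symmetric $M$ and gradient perturbations, that is, for $C^1$-small changes in the objective of the quadratic program $\min\{\frac12x^TMx: x\ge0\}$, the question is undecidable. It remains undecidable for matrices with entries in $\{-1,0,2\}$, and also for integer matrices of rank at most 13. The proof rests on an exact criterion: in dimension at least 7, the stationary point can be perturbed away if and only if the cone $\{x\ge0: x^TMx<0\}$ is contractible.

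**Key words.** $R_0$-, $Q$-matrices – complementarity problems – quadratic programming – stability – degree – counting complexity – undecidability

## 1. Introduction

Many matrix classes in complementarity theory serve to guarantee that a solution exists and persists when the data change. Given a continuous $F:\Re^n\to\Re^n$, the complementarity problem CP$(F)$ asks for an $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0,$$
or, equivalently, $\min\{x,F(x)\}=0$. When $F=\nabla h$, the solutions are the Karush–Kuhn–Tucker points of $h$ over $\Re^n_+$, which we call the *stationary points* of $h$. A matrix $M$ is an $R_0$-matrix if CP$(Mx)$ has only the solution $0$. It is a $Q$-matrix if CP$(Mx+q)$ is solvable for every $q$ [4].

Coxson [5] proved that recognizing $P$-matrices is co-**NP**-complete. Tseng [28], motivated in part by stability analysis, did the same for $P_0$-, $R_0$-, semimonotone, strictly semimonotone and column sufficient matrices. He asked about other classes, such as the $Q$-matrices, for which finite algorithms are given in [7, 20]. Recently Ma, Végh and Vladu [17] showed that every class between $P$ and $P_0$ is co-**NP**-hard. These results concern conditions that are used to establish stability. We ask how hard it is to decide stability itself.

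Let $B$ be the closed unit ball. We consider two classes.

- An $R_0$-matrix $M$ is **CP-stable** if there is an $\epsilon>0$ such that CP$(Mx+G(x))$ has a solution in $B$ for every continuous $G$ with $\|G\|\le\epsilon$ on $B$.
- A symmetric $R_0$-matrix $M$ is **QP-stable** if there is an $\epsilon>0$ such that $\frac12x^TMx+g(x)$ has a stationary point in $B$ for every $C^1$ function $g$ with $\|\nabla g\|\le\epsilon$ on $B$.

The first is the usual stability of an isolated solution [8, §5.3], [11, 12]. The error bound that is often included in the definition holds automatically, by (1) below. The second is the same notion when an optimization problem is perturbed to another optimization problem. We will see that both are nonlinear forms of the $Q$-property, in which the constant $q$ is replaced by a bounded continuous mapping or by a bounded gradient.

Our main result is that **no algorithm decides whether a symmetric integer $R_0$-matrix is QP-stable**. This holds for matrices with diagonal entries $-1$ and other entries $0$ or $2$ (Cor. 2), and also for matrices of rank at most 13 (Cor. 3). It follows from a necessary and sufficient condition for QP-stability in dimension $n\ge7$ (Thm. 3). CP-stability is decidable, but we show that it is $\mathbf{C_{\ne}P}$-complete (Cor. 1). Thus, unless the polynomial hierarchy collapses, no Boolean combination of the classes in [28] characterizes CP-stability. No decidable condition of any kind characterizes QP-stability.

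The class of perturbations matters. Stability under changes of the data $(M,q)$ alone is decidable by Tarski's theorem [26]. Kojima's strong stability [16], which uses $C^2$-small perturbations and requires local uniqueness, has an algebraic characterization. Our hardness results do not concern these notions.

Several of our tools are classical. That nonzero degree implies stability is due to Ha [12] and to Gowda and Pang [11], and the converse in Thm. 1 adapts a known argument for fixed points [22]. Counting hardness of the Brouwer degree is studied for polynomial maps in [30]. For unconstrained functions, the persistence of a critical point is related to its homotopy index [3, 6], and handle cancellation is a known way to remove critical points [18, 23]. The source of undecidability is Novikov's theorem on homology spheres [29, §10]. What we add is a criterion that is exact on the orthant, together with matrices that realize every finite homotopy type in that criterion. To our knowledge, the resulting complexity classifications are new.

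Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $S$ is the unit sphere, and $e$ is the vector of ones. Minima and maxima of vectors are taken componentwise. $M_{JJ}$ is the principal submatrix indexed by $J$, with determinant 1 if $J=\emptyset$. We write $\simeq$ for homotopy equivalence, and the empty set is not contractible. We fix a smooth function $\chi:\Re^n\to[0,1]$ that equals 1 on $\frac12B$, vanishes outside $B$, and satisfies $\|\nabla\chi\|\le3$.

For an $R_0$-matrix $M$, let $\sigma>0$ be the minimum of $\|\min\{x,Mx\}\|$ over $S\cap\Re^n_+$. Since $|\min\{a,b\}-\min\{a,b'\}|\le|b-b'|$, we have
$$\|\min\{x,Mx+G(x)\}\|\ \ge\ \sigma\|x\|-\|G(x)\|\qquad\forall x\ge0. \tag{1}$$
We also use the scaling $G_t(x):=tG(x/t)$, $t>0$, for which
$$x\text{ solves CP}(Mx+G(x))\iff tx\text{ solves CP}(Mx+G_t(x)). \tag{2}$$
If $G=\nabla g$, then $G_t$ is the gradient of $t^2g(x/t)$.

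## 2. CP-stable matrices

The first decision problem is the following. Here and below the $R_0$-property is a promise on the input, and the matrices produced by our reductions have it by construction.

CPSTABLE
*Instance:* An $n\times n$ $R_0$-matrix $M$ with integer entries.
*Question:* Is $M$ CP-stable?

The class $\mathbf{C_{\ne}P}$ consists of the languages $\{w:a(w)\ne b(w)\}$ with $a,b\in\#\mathbf P$. These are the complements of the languages in $\mathbf{C_=P}$ [10]. Since Cook's reduction can be made to preserve the number of solutions, the next problem is complete for this class. We write $\#\phi$ for the number of satisfying assignments of $\phi$.

UNEQUAL-SAT
*Instance:* Boolean formulas $\phi,\psi$ in conjunctive normal form.
*Question:* Is $\#\phi\ne\#\psi$?

For an $R_0$-matrix $M$, the map $\Phi(x):=\min\{x,Mx\}$ vanishes only at $0$. Its Brouwer degree on $B$ is denoted by $\deg M$. Suppose that every solution $x$ of CP$(Mx+q)$ satisfies $x+Mx+q>0$ and $\det M_{JJ}\ne0$, where $J$ is the support of $x$. Then [4, §6.1]
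$$\deg M=\sum_{x}\operatorname{sign}\det M_{JJ}, \tag{3}$$
where the sum is over these solutions.

**Theorem 1.** *For an $R_0$-matrix $M$, the following statements are equivalent:*

*(a) $M$ is CP-stable.*

*(b) CP$(Mx+G(x))$ is solvable for every bounded continuous $G$.*

*(c) $\deg M\ne0$.*

*Proof.* (c) ⇒ (a). Take $0<\epsilon<\min_S\|\Phi\|$. If $\|G\|\le\epsilon$ on $B$, then $\min\{x,Mx+G(x)\}$ is within $\epsilon$ of $\Phi(x)$ on $B$. It therefore has the same degree, and hence a zero in $B$.

(a) ⇒ (b). Apply (2) with $t$ small.

(b) ⇒ (c). Suppose $\deg M=0$. For $\tau\ge0$, let
$$F_\tau(x):=\chi(x)\Phi(x-\tau e)+(1-\chi(x))Mx.$$
Since $\Phi(x)\le F_0(x)\le Mx$, we have $\min\{x,F_0(x)\}=\Phi(x)$. By compactness, CP$(F_\tau)$ has no solution with $\frac12\le\|x\|\le1$ when $\tau$ is small. It has none outside $B$ either. Fix such a $\tau>0$, small enough that the ball $B':=\tau e+\frac\tau2B$ lies in the interior of $\frac12B$.

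A solution in $\frac12B$ satisfies $0\le F_\tau(x)\le x-\tau e$. Thus $x>0$, so $F_\tau(x)=0$ and $x=\tau e$. The degree of $F_\tau$ on $B'$ is $\deg M=0$. By Hopf's theorem [14, Ch. 5], we can redefine $F_\tau$ continuously inside $B'$ so that it has no zero there. (For $n=1$ this is immediate.) All points of $B'$ are positive, so the new problem has no solution. Its mapping equals $Mx$ outside $B$, which contradicts (b). ∎

For a graph $H$ on $\{1,\dots,n\}$ with adjacency matrix $A_H$, define
$$M_H:=2A_H-I,\qquad \iota(H):=\sum_{J\text{ independent in }H}(-1)^{|J|}, \tag{4}$$
where the sum includes $J=\emptyset$. Every principal minor of $M_H$ is odd. Hence $M_H$ is nondegenerate, and in particular it is an $R_0$-matrix. The clause gadget in the next proof follows the proof by Roune and Sáenz-de-Cabezón [24] that Euler characteristics are hard to compute.

**Theorem 2.** *For every graph $H$, $\deg M_H=\iota(H)$. Given formulas $\phi,\psi$ in conjunctive normal form, one can construct in polynomial time a graph $H$ with $\deg M_H=\#\phi-\#\psi$.*

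*Proof.* If $x$ solves CP$(M_Hx+e)$, then $x_i=1+2[A_Hx]_i$ for all $i$ in its support $J$. Adjacent $i,j\in J$ would give $x_i>2x_j$ and $x_j>2x_i$. So $J$ is independent and $x$ is its indicator vector. Conversely, the indicator vector of an independent set $J$ is a solution, with $[M_Hx+e]_i\ge1$ for $i\notin J$. The corresponding principal submatrix is $-I$. Now (3) gives $\deg M_H=\iota(H)$.

Suppose $\phi$ has $k$ variables. For each variable, take a triangle whose vertices are its two literals and a dummy vertex. For each clause, add a vertex adjacent to the literals of that clause.

Fix an independent set of triangle vertices, and sum over its extensions by clause vertices. The sum vanishes unless every clause contains a chosen literal. Within a triangle, choosing the dummy and choosing nothing give opposite contributions. Only the satisfying assignments remain, so this graph has $\iota=(-1)^k\#\phi$.

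The function $\iota$ is multiplicative under disjoint union, and the complete graph $K_m$ has $\iota(K_m)=1-m$. Adding a disjoint $K_2$ where needed, we obtain graphs $H_1,H_2$ with $\iota(H_1)=\#\phi$ and $\iota(H_2)=-\#\psi$. Let $H_3$ be the disjoint union of $K_2$ and $K_3$, so that $\iota(H_3)=2$. Form $H$ from $H_1,H_2,H_3$ by adding all edges between different parts. A nonempty independent set of $H$ lies in one part, and hence
$$\iota(H)=\iota(H_1)+\iota(H_2)+\iota(H_3)-2=\#\phi-\#\psi.\qquad∎$$

**Corollary 1.** *CPSTABLE is $\mathbf{C_{\ne}P}$-complete, even for the matrices $M_H$. It is not in the polynomial hierarchy unless the hierarchy collapses. For matrices of bounded rank, it is solvable in polynomial time.*

*Proof.* Hardness follows from Thms. 1 and 2.

For membership, let $\mu\ge1$ be an integer bound on the absolute values of the entries of $M$. Put $\beta:=n!\mu^n+2$ and $q:=(1,\beta,\dots,\beta^{n-1})^T$. A proper subspace spanned by columns of $[I\ \ {-M}]$ lies in a hyperplane spanned by such columns. That hyperplane has a nonzero integer normal whose entries are at most $\beta-2$ in absolute value, so it does not contain $q$.

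For a solution $x$ and $w:=Mx+q$, the representation $q=w-Mx$ must therefore use $n$ linearly independent columns with positive coefficients. Thus (3) applies. The contribution of each set $J$ to (3) is $0$ or $\pm1$ and is computable in polynomial time. So $\deg M$ is a difference of two $\#\mathbf P$ functions. Only sets with $|J|\le\operatorname{rank}M$ contribute, which proves the last assertion.

Finally, a nondeterministic machine with an oracle for a $\mathbf{C_{\ne}P}$-complete problem can guess and verify the values of $\#\mathbf P$ functions. By Toda's theorem [27], such machines recognize every language in the polynomial hierarchy. If the oracle were in the hierarchy, the hierarchy would collapse. ∎

## 3. QP-stable matrices

From now on $M$ is symmetric, and we write
$$f(x):=\tfrac12x^TMx,\qquad N(M):=\{x\ge0: x^TMx<0\}.$$

NOT-QPSTABLE
*Instance:* A symmetric $n\times n$ $R_0$-matrix $M$ with integer entries.
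*Question:* Does $M$ fail to be QP-stable?

We will reduce the halting problem to NOT-QPSTABLE. We use three results from topology.

**(T1)** (Smale; see [18, §9, Prop. A].) A compact contractible smooth manifold of dimension at least 6 with simply connected boundary is diffeomorphic to a closed ball.

**(T2)** (The disc theorem; see [14, Ch. 8, Thm. 3.1].) Any two smoothly embedded closed balls of full dimension in a sphere are carried onto each other by a smooth isotopy of the sphere.

**(T3)** (Novikov [29, §10]; see also [2] and [19, Appendix].) From a Turing machine one can compute a triangulated closed 5-manifold that has the integral homology of the 5-sphere and is simply connected if and only if the machine halts.

The first lemma shows that instability has finite certificates.

**Lemma 1.** *For a symmetric $R_0$-matrix $M$, the following statements are equivalent:*

*(a) $M$ is not QP-stable.*

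*(b) There is a polynomial $g$ with rational coefficients such that $\|\nabla g\|\le\sigma/10$ on $B$ and $f+g$ has no stationary point in $B$.*

*(c) There is a $C^\infty$ function $g$ with compact support such that $f+g$ has no stationary point.*

*(d) There is a $C^1$ function $g$ with bounded gradient such that $f+g$ has no stationary point.*

*Proof.* (a) ⇒ (b). Take a $C^1$ function $g$ such that $\|\nabla g\|\le\sigma/20$ on $B$ and $f+g$ has no stationary point in $B$. Then $\|\min\{x,Mx+\nabla g(x)\}\|$ has a positive minimum on $B$. Any rational polynomial sufficiently close to $g$ in $C^1(B)$ satisfies (b).

(b) ⇒ (c). We may assume $g(0)=0$, so that $|g|\le\sigma/10$ on $B$. Then $\|\nabla(\chi g)\|\le4\sigma/10$ everywhere. By (1), a stationary point of $f+\chi g$ has norm at most $4/10$. Since $\chi=1$ on $\frac12B$, no such point exists.

(c) ⇒ (d) is trivial, and (d) ⇒ (a) follows from (2). ∎

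The second lemma removes an unconstrained critical point. We call a function $E$ *2-homogeneous* if $E(tz)=t^2E(z)$ for all $t\ge0$.

**Lemma 2.** *Let $n\ge7$ and $E=Q+P$. Here $Q$ is a quadratic form on $\Re^n$ with $Q(a)>0$ for some $a\in S$, and $P$ is convex, $C^1$ and 2-homogeneous. Suppose that $\nabla E(z)\ne0$ for all $z\ne0$ and that $\{E<0\}$ is contractible. Then, for every $t>0$, there is a $C^1$ function on $\Re^n$ that has no critical point and equals $E$ outside $tB$.*

*Proof.* Let $\mathcal R$ be the set of $\varphi\in C^1(S)$ such that $\varphi$ and its gradient on $S$ have no common zero. This set is open in $C^1(S)$. The function $r\theta\mapsto r^2\varphi(\theta)$, for $r>0$ and $\theta\in S$, has gradient $r(2\varphi(\theta)\theta+\nabla\varphi(\theta))$. It therefore has no critical point exactly when $\varphi\in\mathcal R$. In particular, $\varphi_0:=E|_S\in\mathcal R$. We will join $\varphi_0$ to the coordinate function $\theta\mapsto\theta_1$ by a path in $\mathcal R$, and then build the required function from that path.

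*Step 1: smoothing.* Let $\kappa$ be a smooth probability density on $SO(n)$ supported near the identity. Put
$$\tilde P(z):=\int P(Rz)\kappa(R)\,dR,\qquad \tilde E:=Q+\tilde P,\qquad\varphi:=\tilde E|_S.$$
The function $\tilde P$ is convex and 2-homogeneous, and hence nonnegative. It is smooth away from $0$, because $\tilde P(R'\theta)=\int P(R\theta)\kappa(RR'^{-1})\,dR$ is smooth in $R'$ and $R'\mapsto R'\theta$ is a submersion onto $S$.

As the support of $\kappa$ shrinks, $\varphi\to\varphi_0$ in $C^1(S)$. So we may assume that the segment from $\varphi_0$ to $\varphi$ lies in $\mathcal R$. Then $W:=\{\varphi\le0\}$ is a compact smooth $(n-1)$-manifold with boundary $\{\varphi=0\}$.

Choose $\delta>0$ and a smooth vector field on $S$ along which $\varphi_0$ has derivative at most $-1$ on $\{|\varphi_0|\le2\delta\}$. We may also assume that $|\varphi-\varphi_0|<\delta$ and that $\varphi$ decreases along this field on the same set. Following the field until $\varphi_0\le-2\delta$ gives deformation retractions of both $W$ and $\{\varphi_0<0\}$ onto $\{\varphi_0\le-2\delta\}$. Thus $W\simeq\{\varphi_0<0\}\simeq\{E<0\}$, and $W$ is contractible.

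*Step 2: $\partial W$ is simply connected.* For nonzero $u\perp a$, the function $s\mapsto\tilde E(u+sa)$ is smooth and has second derivative at least $2Q(a)>0$. Its minimizer $s(u)$ is unique and depends smoothly on $u$. The minimum value $\gamma(u)$ is smooth and 2-homogeneous, and
$$\nabla\gamma(u)=\nabla\tilde E(u+s(u)a)\ne0.$$
Where $\gamma(u)=0$, this gradient is orthogonal to $u$. Hence
$$V:=\{u\in S\cap a^\perp:\gamma(u)\le0\}$$
is a compact $(n-2)$-manifold whose boundary is given by $\gamma=0$.

Since $\tilde E(\pm a)>0$, radial projection identifies $W$ with
$$\{u+sa:\ u\in V,\ s_-(u)\le s\le s_+(u)\},$$
where $s_\pm(u)$ are the roots of $s\mapsto\tilde E(u+sa)$. These roots are continuous in $u$ and coincide exactly on $\partial V$. It follows that $V\simeq W$ is contractible, and that $\partial W$ is homeomorphic to two copies of $V$ glued along $\partial V$. By Lefschetz duality, a compact contractible manifold of dimension at least 2 has nonempty connected boundary. Van Kampen's theorem now shows that $\partial W$ is simply connected.

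*Step 3: the path.* By (T1), $W$ is a smooth ball. By (T2), there is an isotopy $\Psi_s$ of $S$, $0\le s\le1$, with $\Psi_0=\mathrm{id}$ and $\Psi_1(\{\theta_1\le0\})=W$. The functions $\varphi\circ\Psi_s$ form a path in $\mathcal R$. The last of them has the same sign as $\theta_1$ everywhere, and on the equator its gradient is a positive multiple of the gradient of $\theta_1$. So the segment from it to $\theta_1$ also lies in $\mathcal R$.

*Step 4: the function.* Since $\mathcal R$ is open, we may replace the whole path by a polygonal one and then reparametrize it smoothly. We obtain a smooth map $s\mapsto\psi_s\in\mathcal R$ with $\psi_s=\varphi_0$ for $s\ge0$ and $\psi_s=\theta_1$ for $s\le-1$. For $\eta>0$, define
$$E^*(r\theta):=r^2\psi_{\eta\log r}(\theta),\qquad r>0,\ \theta\in S.$$
With $s=\eta\log r$, the gradient of $E^*$ is
$$r\big[(2\psi_s+\eta\,\partial_s\psi_s)\theta+\nabla\psi_s\big].$$
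By compactness, $|\psi_s|+\|\nabla\psi_s\|$ is bounded away from zero and $\partial_s\psi_s$ is bounded. So the gradient never vanishes if $\eta$ is small. Also, $E^*=E$ outside $B$.

For $\|z\|\le r_0:=\exp(-1/\eta)$, we have $E^*(z)=\|z\|z_1$. On this ball, replace $E^*$ by $\lambda(\|z\|)z_1$, where $\lambda$ is smooth, positive, nondecreasing, constant near $0$, and satisfies $\lambda(r)=r$ for $r\ge r_0/2$. The partial derivative with respect to $z_1$ is then at least $\lambda(\|z\|)>0$. The resulting function has no critical point, and $t^2E^*(z/t)$ is as required. ∎

**Theorem 3.** *Let $M$ be a symmetric $n\times n$ $R_0$-matrix, and consider the statements:*

*(a) $M$ is not QP-stable.*

*(b) $N(M)$ is contractible.*

*Then (a) implies (b). If $n\ge7$, the two statements are equivalent.*

*Proof.* (a) ⇒ (b). Let $h:=f+g$, with $g$ as in Lemma 1(c), and let $v(x):=\min\{x,\nabla h(x)\}$. The map $v$ is globally Lipschitz and has no zero. By (1) and compactness, $\|v\|\ge\delta$ on $\Re^n_+$ for some $\delta>0$.

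The flow of $\dot x=-v(x)$ exists for all time. It keeps $\Re^n_+$ forward invariant, because $\dot x_i\ge-x_i$. For real numbers $a\ge0$ and $b$ we have $b\min\{a,b\}\ge\min\{a,b\}^2$. Along trajectories in $\Re^n_+$, therefore,
$$\frac{d}{dt}h(x(t))\le-\|v(x(t))\|^2\le-\delta^2. \tag{5}$$

Choose $c>0$ larger than $|f|$ and $|h|$ on the support of $g$. Then
$$Y:=\{x\ge0:h(x)\le-c\}=\{x\ge0:f(x)\le-c\}.$$
By (5), every trajectory in $\Re^n_+$ enters $Y$, and its entry time depends continuously on its starting point. Stopping at that time defines a retraction of $\Re^n_+$ onto $Y$. So $Y$ is contractible. Radial scaling gives a deformation retraction of $N(M)$ onto $Y$, and (b) follows.

(b) ⇒ (a), for $n\ge7$. Suppose first that $M$ has no positive eigenvalue. For $\epsilon>0$, a stationary point of $f(x)-\epsilon e^Tx$ would satisfy $x\ge0$ and $Mx\ge\epsilon e$, and hence $x^TMx>0$. This is impossible, so (a) holds.

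We may thus assume that $M$ has a positive eigenvalue. The plan is to move the stationary point into the interior of the orthant and remove it there by Lemma 2.

*Step 1: an unconstrained model.* For $L\ge\max\{1,2\|M\|\}$, consider the Moreau envelope
$$E(z):=\min_{x\ge0}\Big\{f(x)+\frac L2\|x-z\|^2\Big\}, \tag{6}$$
and let $p(z)$ be the unique minimizer. Put $T:=L(M+LI)^{-1}$. Completing the square gives
$$E(z)=\tfrac12z^TMTz+\min_{x\ge0}\tfrac12(x-Tz)^T(M+LI)(x-Tz).$$
The symmetric matrix $MT$ has a positive eigenvalue because $M$ does. The second term is half the squared distance from $Tz$ to a convex cone, in the norm defined by $M+LI$. It is therefore convex, $C^1$ and 2-homogeneous, and $p$ is continuous.

We have $\nabla E(z)=L(z-p(z))$. The optimality condition in (6) is $\min\{Lp,\,Mp+L(p-z)\}=0$, so
$$\nabla E(z)=L(z-p(z))=\min\{Lz,\,Mp(z)\}. \tag{7}$$
If $\nabla E(z)=0$, then $p(z)=z$ and $\min\{Lz,Mz\}=0$. The $R_0$-property then gives $z=0$.

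We claim that $\{E<0\}\simeq N(M)$. Since $E\le f$ on $\Re^n_+$, the set $N(M)$ is contained in $\{E<0\}$. Since $f(p(z))\le E(z)$, the map $p$ sends $\{E<0\}$ into $N(M)$. These two maps are homotopy inverses, for the following reasons.

- If $E(z)<0$, then $E<0$ on the segment from $z$ to $p(z)$. This is seen by using $x=p(z)$ in (6).
- If $z\in N(M)$, the convex function minimized in (6) is negative at both $x=z$ and $x=p(z)$. So the segment between these points lies in $N(M)$.

Thus $E$ satisfies all the hypotheses of Lemma 2.

*Step 2: gluing.* For $x\ge0$, (7) gives $L\|x-p(x)\|\le\|Mp(x)\|$. Since $L\ge2\|M\|$, this implies $\|x-p(x)\|\le2\|M\|\|x\|/L$. Hence, uniformly on $B\cap\Re^n_+$ as $L\to\infty$,
$$E(x)=f(x)+O(1/L),\qquad\nabla E(x)=\min\{Lx,Mx\}+O(1/L).$$
For $\tau\ge0$, let
$$h_\tau(x):=\chi(x)E(x-\tau e)+(1-\chi(x))f(x).$$
On $B\cap\Re^n_+$ we have $\nabla h_0(x)=w(x)+O(1/L)$, where
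$$w(x):=\chi(x)\min\{Lx,Mx\}+(1-\chi(x))Mx.$$
Since $\min\{x,Mx\}\le w(x)\le Mx$, we get $\min\{x,w(x)\}=\min\{x,Mx\}$. This vector has norm at least $\sigma\|x\|$. We can therefore fix $L$ so large that $h_0$ has no stationary point with $\frac12\le\|x\|\le1$.

By compactness, the same holds for $h_\tau$ when $\tau$ is small. Fix such a $\tau>0$ with $B':=\tau e+\frac\tau2B$ inside the interior of $\frac12B$. Outside $B$ we have $h_\tau=f$, so there is no stationary point there. By (7), a stationary point in $\frac12B$ satisfies
$$0\le\nabla E(x-\tau e)\le L(x-\tau e).$$
It is therefore positive, so $\nabla E(x-\tau e)=0$ and $x=\tau e$.

*Step 3: removal.* By Lemma 2, we can change $h_\tau$ in the interior of $B'$ to obtain a $C^1$ function $h$ with no critical point in $B'$. All points of $B'$ are positive, so $h$ has no stationary point at all. Since $h-f$ has compact support, Lemma 1 gives (a). ∎

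The *independence complex* $\operatorname{Ind}(H)$ of a graph $H$ is the simplicial complex whose faces are the independent sets of $H$.

**Theorem 4.** *For every graph $H$, $N(M_H)\simeq\operatorname{Ind}(H)$. If $H$ has at least 7 vertices, then $M_H$ is QP-stable if and only if $\operatorname{Ind}(H)$ is not contractible.*

*Proof.* Let $C$ be the set of nonzero $x\ge0$ with independent support. It is homeomorphic to $\operatorname{Ind}(H)\times(0,\infty)$. It lies in $N(M_H)$, because $x^TM_Hx=-\|x\|^2$ on $C$.

For $x\in N(M_H)$, put
$$y:=\max\{0,-M_Hx\}=\max\{0,\,x-2A_Hx\}.$$
Then $y\ne0$, since $x^TM_Hx<0$. If $y_i,y_j>0$ for adjacent $i,j$, then $x_i>2x_j$ and $x_j>2x_i$, which is impossible. So $y\in C$. Also, $y=x$ when $x\in C$. Finally,
$$y^TM_Hx=y^TM_Hy=-\|y\|^2<0,$$
so the segment from $x$ to $y$ lies in $N(M_H)$. Thus $C$ is a deformation retract of $N(M_H)$. The second assertion follows from Thm. 3. ∎

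For example, let $H$ consist of two triangles sharing a vertex. Then $\operatorname{Ind}(H)$ is the disjoint union of a circle and a point, and $\iota(H)=0$. The first part of Thm. 3 shows that $M_H$ is QP-stable, while Thm. 1 shows that it is not CP-stable. In particular, $M_H$ is a $Q$-matrix of degree zero; such matrices are known from [15].

**Corollary 2.** *NOT-QPSTABLE is recursively enumerable, and the halting problem is many-one reducible to it. In particular, QP-stability is undecidable. This holds even for nondegenerate symmetric matrices with diagonal entries $-1$ and off-diagonal entries in $\{0,2\}$.*

*Proof.* For a given rational polynomial $g$, the conditions in Lemma 1(b) form a first-order sentence over the reals, which can be decided [26]. Enumerating all $g$ proves the first assertion.

Given a Turing machine, construct the manifold in (T3) and delete the interior of one 5-simplex. The resulting complex $X$ has the homology of a point and the same fundamental group as the manifold. By the theorems of Hurewicz and Whitehead, $X$ is contractible if and only if the machine halts. (This deduction is standard; see [25, Appendix].)

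Let $H$ have the nonempty faces of $X$ as its vertices, with two faces adjacent when neither contains the other. Then $H$ has more than 7 vertices, and $\operatorname{Ind}(H)$ is the barycentric subdivision of $X$. By Thm. 4, $M_H$ fails to be QP-stable if and only if the machine halts. ∎

In all these instances $N(M_H)$ has the homology of a point and $\deg M_H=0$. So neither degree nor homology separates the stable instances from the unstable ones.

It also follows that no computable function of $M$ bounds the least degree of a polynomial in Lemma 1(b). The proof of (b) ⇒ (c) allows real coefficients, so such a bound would turn NOT-QPSTABLE into a single first-order sentence over the reals.

## 4. QP-stable matrices of bounded rank

By Cor. 1, bounding the rank makes CP-stability easy to decide. We now show that QP-stability remains undecidable. The matrices are shifted squared-distance matrices. The sampling argument below is that of Niyogi, Smale and Weinberger [21], and a related link between variance and unions of balls appears in [1].

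**Theorem 5.** *From a nonempty finite simplicial complex $X$ of dimension $d$, one can compute a symmetric integer $R_0$-matrix $M$ of order at least 7 and rank at most $2d+3$ such that $N(M)\simeq X$.*

*Proof.* Put $m:=2d+1$. For points $p_1,\dots,p_n\in\Re^m$ and $r>0$, define
$$D_{ij}:=\|p_i-p_j\|^2,\qquad M:=D-2r^2ee^T. \tag{8}$$
With $\alpha_i:=\|p_i\|^2-r^2$, we have $M_{ij}=\alpha_i+\alpha_j-2p_i^Tp_j$. So $\operatorname{rank}M\le m+2=2d+3$. Let $U$ be the union of the open balls of radius $r$ about the $p_i$, and let $\Delta:=\{x\ge0:e^Tx=1\}$.

*Step 1: $N(M)\simeq U$.* For $x\in\Delta$,
$$\tfrac12x^TMx=\min_{u\in\Re^m}\sum_ix_i\|u-p_i\|^2-r^2 .$$
Consider the relatively open set
$$Z:=\Big\{(x,u)\in\Delta\times\Re^m:\sum_ix_i\|u-p_i\|^2<r^2\Big\}.$$
Its two projections have images $N(M)\cap\Delta$ and $U$, and both have convex fibers. A partition of unity combines locally constant sections into a continuous section of each projection. Moving along segments in the fibers deforms $Z$ onto that section. Hence $N(M)\simeq N(M)\cap\Delta\simeq Z\simeq U$.

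*Step 2: for fixed points $p_i$, $M$ is an $R_0$-matrix for all but finitely many $r$.* A solution $x\in\Delta$ of CP$(Mx)$ with support $J$ satisfies $D_{JJ}x_J=2r^2e$. Suppose $x'\in\Delta$ is a solution with the same support for the radius $r'$. By the symmetry of $D$, we get $2r^2=x'^TDx=2r'^2$. So each $J$ excludes at most one radius.

*Step 3: suitable rational data exist.* Embed $X$ linearly in $\Re^m$. Let $Y\simeq X$ be a compact regular neighborhood of it with smooth boundary [13]. The set $Y$ has positive reach. Thus there is a $\rho>0$ such that each $z$ at distance less than $\rho$ from $Y$ has a unique nearest point $y\in Y$, which depends continuously on $z$. Moreover, for $z\notin Y$ and $\nu:=(z-y)/\|z-y\|$, we have [9, Thm. 4.8]
$$\nu^T(p-y)\le\frac{\|p-y\|^2}{2\rho}\qquad\forall p\in Y. \tag{9}$$

Choose $n\ge7$ rational points $p_i\in Y$ such that every point of $Y$ is within $\rho/16$ of one of them. By Step 2, we can choose a rational $r\in(\rho/8,\rho/4)$ for which $M$ is an $R_0$-matrix. Then $Y\subset U$.

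Let $z\in U\setminus Y$, say $\|z-p_i\|<r$. Then $\|z-y\|<r$ and $\|p_i-y\|<2r$, so (9) gives $\nu^T(p_i-y)<r/2$. Consider a point $y+s\nu$ with $0\le s\le\|z-y\|$.

- If $s\le r/2$, the point is within $r/2+\rho/16<r$ of some $p_j$.
- For $s\ge r/2$, its distance to $p_i$ increases with $s$. This distance is therefore at most $\|z-p_i\|<r$.

So the segment from $z$ to $y$ lies in $U$. Hence $U\simeq Y\simeq X$.

*Step 4: the data can be found.* Enumerate all rational data in (8) with $n\ge7$. For each, test the $R_0$-property and compute the nerve of the family of balls. Both tasks are decidable [26]. The nerve is a finite complex, and it is homotopy equivalent to $U$ by the nerve theorem.

By simplicial approximation, a homotopy equivalence between finite complexes has a finite certificate, consisting of simplicial maps and homotopies on subdivisions. Search in parallel over all data that give an $R_0$-matrix and all certificates that the nerve is homotopy equivalent to $X$. By Step 3, the search terminates. Clearing denominators gives the required integer matrix. ∎

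**Corollary 3.** *The halting problem is many-one reducible to NOT-QPSTABLE restricted to matrices of rank at most 13.*

*Proof.* Apply Thm. 5 to the 5-dimensional complex $X$ in the proof of Cor. 2, and then apply Thm. 3. ∎

## 5. Further questions

We have proved (b) ⇒ (a) in Thm. 3 only for $n\ge7$, because of the dimension requirement in (T1). We do not know whether it holds for every $n$. The number 13 in Cor. 3 has not been optimized, and the least rank at which QP-stability becomes undecidable remains to be found. It is also open whether stability becomes decidable when the perturbation $g$ must satisfy a prescribed bound on its second derivatives, in addition to having a small gradient.
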